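\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\maP}{\mathcal P}
\newcommand{\maQ}{\mathcal Q}
\newcommand{\maE}{\mathcal E}
\newcommand{\maG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Sample Complexity of Correlation Detection\\ among Many \ER{} Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

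\begin{document}
\maketitle

\begin{abstract}
This paper studies correlation detection among $m$ unlabeled graphs with $s$
vertices each. The graphs are either independent, or are noisy copies of random
induced subgraphs of one hidden \ER{} graph on $n$ vertices. For bounded edge
likelihood ratios and a wide range of $(m,s)$, we prove that the sharp threshold is
$s^2=\Lambda(ms/n)\,n\log n/I$. Here $I$ is the mutual information between two
observations of an edge, and $\Lambda$ is an explicit function whose value
$\Lambda(0)=2$ is the known two-graph constant. In particular, detection remains
possible far below the birthday bound $s=\sqrt n$, where two typical samples are
disjoint, and there it takes $(4+o(1))n^2\log n/(Is^3)$ samples. At the same
point, recovery of the vertex correspondence jumps from nothing to almost
everything.
\end{abstract}

\tableofcontents

\section{Introduction}

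Deciding whether anonymized networks describe the same population is a basic step
in record linkage and de-anonymization~\cite{NS09}. The standard average-case
model takes noisy copies of a hidden \ER{} graph and erases their vertex
names~\cite{PG11}. For two fully observed graphs, sharp detection thresholds were
found in~\cite{WXY23,DD23}.

Large networks are often seen only in fragments. Huang and Yang~\cite{HY26} found
how large two random induced subgraphs must be for their common origin to be
detectable. The answer lies above $\sqrt n$, since two smaller fragments are
unlikely to meet. This leaves open what can be done with small fragments when
there are many of them. We determine the exact trade-off between their size and
their number.

Let $0<p\le 1/2$ and $0<\rho\le1$, and put $\gamma=\rho(1-p)/p$ and
$\theta=p(1+\gamma)\le 1$.

\begin{definition}[Correlated subgraph samples]\label{def:model}
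Draw a parent graph $\mathbf G\sim\maG(n,\frac1{1+\gamma})$ and independent uniform
injections $\phi_1,\dots,\phi_m:[s]\to[n]$. For each $i$ and each pair $uv$ such
that $\phi_i(u)\phi_i(v)$ is an edge of $\mathbf G$, include $uv$ in $G_i$
independently with probability $\theta$.
\end{definition}

Each $G_i$ has law $\maG(s,p)$, and two observations of the same parent pair have
correlation $\rho$. For $m=2$ this is the model of~\cite{HY26}. We observe
$G_1,\dots,G_m$ and test between two hypotheses:
\begin{itemize}
\item under $\mathcal H_0$, with law $\maQ$, they are independent $\maG(s,p)$ graphs;
\item under $\mathcal H_1$, with law $\maP$, they follow Definition~\ref{def:model}.
\end{itemize}
A test with vanishing errors exists exactly when $\TV(\maP,\maQ)\to1$. No test
beats guessing when $\TV(\maP,\maQ)\to0$.

\subsection{Graph sampling}

Four quantities describe how the samples overlap:
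\[
r=\frac{s^2}{n},\qquad \lambda=\frac{ms}{n},\qquad \mu=\frac{ms^2}{n^2},\qquad
d=\frac{ms^3}{n^2}.
\]
On average two samples share $r$ vertices, a parent vertex lies in $\lambda$
samples, and a parent pair lies in about $\mu$ samples. For large $m$, a vertex of
a sample lies in about $d$ pairs that another sample also observes.

Let $I$ be the mutual information between two observations of one parent pair. A
repeated observation carries $I$ nats and involves four sample vertices. Naming a
sample vertex costs $\log n$ nats. When $\lambda$ is large, this suggests the
threshold $Id/4=\log n$, which can be reached with $r\to0$ and $\mu\to0$. The main
work is to prove that no test succeeds earlier.

\subsection{Main results}

For $N\sim\mathrm{Poisson}(\lambda)$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)=\min_{k\ge0}\
\frac{4\,\E\big[(N+2)^{-1}\one\{N\ge k\}\big]}{\P(N\ge k)^2}.
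\end{equation}
The Cauchy--Schwarz inequality and the choice $k=0$ give
\begin{equation}\label{eq:Lambda-bounds}
\frac4{\lambda+2}\le\Lambda(\lambda)\le\frac{4(\lambda-1+e^{-\lambda})}{\lambda^2}
\le\min\Big\{2,\frac4\lambda\Big\}.
\end{equation}
All parameters may depend on $n$, and $m\ge2$. We assume throughout that, for
constants $\eta\in(0,1)$ and $\kappa\in(0,\infty)$,
\begin{equation}\label{eq:H}
\gamma=O(1),\qquad \mu\le n^{-\eta},\qquad \min\{\rho,r\}\le n^{-\eta},\qquad
\frac{s^2I}{\Lambda(\lambda)\,n\log n}\to\kappa .
\end{equation}

\begin{theorem}[Detection]\label{thm:detect}
Under \eqref{eq:H},
\[
\TV(\maP,\maQ)=\begin{cases}1-o(1),&\kappa>1,\\ o(1),&\kappa<1.\end{cases}
\]
\end{theorem}

The theorem has three regimes.
\begin{itemize}
\item If $m\ll n/s$, the critical size is $s^2\sim2n\log n/I$, as for two graphs.
Polynomially many extra samples do not change even the constant.
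\item If $m\asymp n/s$, the constant is given by \eqref{eq:Lambda}. The test that
attains it uses only the vertices seen at least $k+2$ times, where $k$ is the
minimizer. For $\lambda>4$ the minimizer is positive, so it pays to discard rarely
seen vertices.
\item If $m\gg n/s$, the threshold is $ms^3\sim4n^2\log n/I$.
\end{itemize}
Discarding data shows that $\TV(\maP,\maQ)$ is nondecreasing in $m$ and in $s$.
The third regime therefore gives the following.

\begin{corollary}[Below the birthday bound]\label{cor}
Fix $p$, $\rho$ and $\delta>0$, and let $s=n^{\sigma+o(1)}$ with $0<\sigma<1/2$.
Put
\[
m_*=\frac{4n^2\log n}{Is^3}.
\]
Then $\TV(\maP,\maQ)\to1$ if $m\ge(1+\delta)m_*$, and $\TV(\maP,\maQ)\to0$ if
$m\le(1-\delta)m_*$.
\end{corollary}

For noiseless fragments of $\maG(n,1/2)$ this reads $m_*=4n^2\log_2n/s^3$. Two
samples suffice for $\sigma>1/2$ by~\cite{HY26}. Hence the exponent of the number
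of samples jumps from $0$ to $1/2$ as $\sigma$ falls through $1/2$.

We also locate the threshold for alignment. For vertices $u,v$ of different
samples, let $\Pi_{uv}$ indicate that they are the same parent vertex. Under
$\maP$, define
\[
\MMSE=\frac{\E\sum_{u,v}\big(\Pi_{uv}-\E[\Pi_{uv}\mid G_1,\dots,G_m]\big)^2}
{\E\sum_{u,v}\Pi_{uv}} .
\]
The trivial estimate $0$ has normalized error $1$.

\begin{theorem}[All or nothing]\label{thm:align}
Assume \eqref{eq:H}. If $\kappa<1$, then $\MMSE\to1$. If $\kappa>1$ and
$\lambda/\log n\to\infty$, then $\MMSE\to0$.
\end{theorem}

In the setting of Corollary~\ref{cor}, $(1+\delta)m_*$ fragments can thus be
aligned almost perfectly. Yet no two of them share more than a bounded number of
vertices, and together they cover only an $n^{-\sigma+o(1)}$ fraction of the
parent pairs.

\begin{remark}[Scope]
In the notation $\gamma=n^{b+o(1)}$ of~\cite{HY26}, the first condition in
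\eqref{eq:H} allows every $b<0$ and all constant $p,\rho$. We do not treat
unbounded $\gamma$. The second condition says that a polynomially small fraction
of the parent pairs is observed. The third excludes only the corner where both
$\rho$ and $r$ are $n^{o(1)}$; see Section~\ref{sec:disc}.
\end{remark}

\subsection{Related work}

\emph{Two graphs.} The closest work is that of Huang and Yang~\cite{H​Y26}, which
followed their study of the Gaussian model~\cite{HY25}. The case $m=2$ of
Theorem~\ref{thm:detect} is theirs, and they also cover unbounded $\gamma$. We use
their plan of truncating the second moment by an information density, which goes
back to~\cite{WXY23,DD23}. For two graphs, two candidate alignments interact along
disjoint paths and cycles, and the cycles come from a permutation of a core set.
No such permutation exists here, and Section~\ref{sec:lower} develops a
replacement.

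\emph{Several graphs.} For a fixed number of fully observed Gaussian graphs, sharp
thresholds are known for alignment~\cite{VM25} and for detection (see the account
in~\cite{AH26}). Even and Ganassali~\cite{EG25} let the number of graphs grow and
obtain thresholds up to constants. Ameen and Hajek~\cite{AH26} prove converses for
a fixed number of \ER{} graphs by revealing the alignment of all graphs but one.
They note that this method need not be sharp. To our knowledge, no sharp detection
threshold was known for a growing number of graphs, or for more than two sampled
subgraphs. All-or-nothing transitions were found earlier in sparse
regression~\cite{RXZ19} and in two-graph matching~\cite{WXY22}.

\emph{Assembly from fragments.} McGregor and Sengupta~\cite{MS22,MS24} reconstruct
a random graph from unlabeled random subgraphs. They align the samples in pairs,
which uses $s\gg\sqrt n\log n$, and they take enough samples to cover every pair.
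Mossel and Ross~\cite{MR19} study assembly from vertex neighborhoods.

\emph{Tools.} Section~\ref{sec:A} adapts the sampling lemma of Karger, Klein and
Tarjan~\cite{KKT95} and the disjoint-occurrence bound of Erd\H{o}s and
Tetali~\cite{ET90}. The encoding in Lemma~\ref{lem:cert} is in the spirit of the
fingerprint method of Kleitman and Winston~\cite{KW82}.

\subsection{Notation}

Logarithms are natural. The positive constants $c,C$ may change from line to line.
They depend only on the constants in \eqref{eq:H} and on a fixed accuracy
parameter $\epsilon>0$. We write whp for probability $1-o(1)$. Put
\[
M=ms,\qquad D=\lceil\sqrt{\log n}\,\rceil,\qquad \Delta=\rho^{-2}\log^3n,\qquad
\lambda_+=2\lambda+20\log n,\qquad r_+=2r+20\log n .
\]
A bound $n^{o(k)}$ means $n^{\epsilon_nk}$ with $\epsilon_n\to0$ not depending on
$k$. We use the standard fact that a graph of maximum degree $b$ has at most
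$(eb)^{j-1}$ connected $j$-sets through a given vertex.

By passing to subsequences and decreasing $\eta$, we may assume that
$\lambda=O(1)$ or $\lambda\to\infty$, and that one of two cases holds:
\[
\text{(A)}\quad\rho\le n^{-\eta};\qquad\qquad
\text{(B)}\quad\rho=n^{-o(1)}\ \text{ and }\ r\le n^{-\eta}.
\]

\section{Information density among many correlated subgraphs}

A \emph{slot} is a vertex of a sample, so there are $M$ slots. A \emph{labeling}
maps the slots to $[n]$ and is injective on each sample. The true labeling $\phi$
is uniform. Let $S_i$ be the image of sample $i$, let $T_x=\{i:x\in S_i\}$, and
let $N_x=|T_x|$. Two slots with the same label are \emph{$\phi$-mates}.

A \emph{cell} $c$ is a pair of slots in one sample. It carries an observed bit
$X_c$, and we put $\bar X_c=(X_c-p)/\sqrt{p(1-p)}$. Distinct cells with
$\phi(c)=\phi(c')$ are \emph{$\phi$-partners}, and $\{c,c'\}$ is a
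\emph{$\phi$-collision}. A collision has four slots. It is \emph{simple} if no
third cell has the same label.

For a parent pair $e$, put $\xi_e=(\theta\mathbf G(e)-p)/\sqrt{p(1-p)}$. Then
$\E\xi_e=0$ and $\E\xi_e^2=\rho$, and both $|\xi_e|$ and $|\xi_e\bar X_c|$ are at
most $1+\gamma$. Given $\phi$, the likelihood ratio of the bits in a set $A$ of
cells is
\begin{equation}\label{eq:LR}
L_\phi^A=\E_{\mathbf G}\prod_{c\in A}\big(1+\xi_{\phi(c)}\bar X_c\big).
\end{equation}
We drop $A$ when it contains all cells. Then $L=\E_\phi L_\phi=d\maP/d\maQ$.

The two cells of a collision have likelihood ratio
$\ell=1+\rho\bar X_c\bar X_{c'}\le1+\gamma$, with $\E_\maP\log\ell=I$. Since
$\ell$ is bounded and $\E_\maQ(\ell-1)^2=\rho^2$, we have $I\asymp\rho^2$ and
$\E_\maP\log^2\ell=O(I)$. Let $\mathcal S$ be a set of collisions with distinct
labels. Given $\phi$, the one-sided Bernstein inequality shows that
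\begin{equation}\label{eq:bern}
I|\mathcal S|\le(\kappa+\epsilon)k\log n\quad\Longrightarrow\quad
\maP\Big(\sum_{\mathcal S}\log\ell>(\kappa+\tfrac32\epsilon)k\log n\Big)\le n^{-ck}.
\end{equation}
By \eqref{eq:Lambda-bounds} and \eqref{eq:H},
\begin{equation}\label{eq:scales}
r+d\asymp\rho^{-2}\log n,\qquad\text{and}\qquad
Id/4=(\kappa+o(1))\log n\ \text{ if }\lambda\to\infty .
\end{equation}
It follows that $n^{\eta/2}\le s\le n^{1-\eta/2}$ and $\Delta\le n^{1-\eta+o(1)}$.
In case (B) we also have $\Delta=n^{o(1)}$, $d\gtrsim\log n$ and
$\lambda\ge n^\eta$.

\begin{lemma}\label{lem:reg}
There is a constant $C_0$ such that whp the following hold.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $N_x\le\lambda_+$, $|S_i\cap S_j|\le r_+$ and $|T_x\cap T_y|\le C_0$ for all
$x\ne y$ and $i\ne j$.
\item There are at most $\mu^2n^2\log n$ collisions. Each slot lies in at most
$\Delta$ collisions, of which at most $C_0+\Delta n^{-\eta/4}$ are not simple.
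\item In case \textup{(B)}, $|S_i\cap S_j|\le C_0$ for $i\ne j$. Moreover, let
$t=\lceil3/\eta\rceil$. For any distinct vertices $y_1,\dots,y_t$, there are at
most $t$ other vertices $x$ such that $xy_1,\dots,xy_t$ lie in $t$ distinct
samples.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:reg}. It uses a coupling that we need
repeatedly. Take independent uniform variables $U_{ix}\in[0,1]$, and let $S_i$
consist of the $s$ vertices with the smallest $U_{ix}$. Put
$q_\pm=(1\pm s^{-1/3})s/n$. Whp, for all $i$,
\begin{equation}\label{eq:couple}
\{x:U_{ix}\le q_-\}\subseteq S_i\subseteq\{x:U_{ix}\le q_+\}.
\end{equation}
Monotone properties can therefore be checked in a model with independent
incidences.

By a \emph{partition} we mean a partition of the slots in which no block has two
slots of one sample. Its \emph{rank} $\rk(\Sigma)$ is $M$ minus its number of
blocks. Given the labels of any other slots, the label of a slot is uniform on at
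least $n/2$ values. So a uniform labeling $\psi$ satisfies
\begin{equation}\label{eq:rank}
\P(\psi\text{ is constant on each block of }\Sigma)\le(2/n)^{\rk(\Sigma)} .
\end{equation}
We say that $\Sigma$ \emph{identifies} two cells if they meet the same two blocks.
Let $\cl(\Sigma)$ be the set of $\phi$-collisions whose cells are identified. Such
a collision is \emph{straight} if its slots that share a block are $\phi$-mates,
and \emph{crossed} otherwise. The next proposition bounds the information per unit
of rank.

\begin{proposition}\label{prop:density}
For fixed $\epsilon>0$, the following hold whp.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item In case \textup{(A)}, every partition satisfies
$I|\cl(\Sigma)|\le(\kappa+\epsilon)\rk(\Sigma)\log n$.
\item In case \textup{(B)}, every set $V$ of slots contains at most
$(\kappa+\epsilon)|V|\log n/I$ collisions.
\end{enumerate}
\end{proposition}

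\begin{proof}
Part (B) is proved in Appendix~\ref{app:B}. For part (A), suppose first that
$r<n^{\eta/2}$. Then $d\ge n^{2\eta}$ and $\lambda\ge n^\eta$ by \eqref{eq:scales}.
By Appendix~\ref{app:reg}, whp every slot lies in at most $d'=(1+o(1))d$
collisions. A slot in a block of size $b$ lies in at most $\min\{d',(b-1)r_+\}$
members of $\cl(\Sigma)$. Summed over the block, this is at most $(b-1)(d'+r_+)$.
Since $r_+=o(d)$, we get $4|\cl(\Sigma)|\le(1+o(1))d\rk(\Sigma)$, and
\eqref{eq:scales} gives the claim.

Now let $r\ge n^{\eta/2}$. A slot with label $x$ lies in at most one crossed
collision for each other sample in $T_x$. At most $2\rk(\Sigma)$ slots lie in
nontrivial blocks. So there are at most $2\lambda_+\rk(\Sigma)$ crossed
collisions, which is negligible because $I\lambda_+=O(\log^2n/r)$.

For $i<j$, let $A_{ij}$ be the set of $x\in S_i\cap S_j$ whose slots in samples
$i$ and $j$ share a block. There are at most $\sum_{i<j}|A_{ij}|^2/2$ straight
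collisions. Split each block according to its $\phi$-labels, which does not
increase the rank. A resulting block with $b$ slots and label $x$ has rank
$b-1\ge\binom b2\frac2{N_x}$. Hence
\begin{equation}\label{eq:charge}
\rk(\Sigma)\ge\sum_{i<j}\sum_{x\in A_{ij}}\frac2{N_x}.
\end{equation}
As $Ir/\Lambda=(\kappa+o(1))\log n$, it suffices to prove that
\begin{equation}\label{eq:pair}
|A|^2\le(1+o(1))\frac{4r}{\Lambda}\sum_{x\in A}\frac1{N_x}
\qquad\text{for all }i<j\text{ and }A\subseteq S_i\cap S_j .
\end{equation}
In the models of \eqref{eq:couple}, sums over $x\in S_i\cap S_j$ have independent
terms, and we may truncate $N_x$ at $\lambda_+$. Since $r\ge n^{\eta/2}$, Chernoff
bounds give the estimates below for all $i<j$ at once.

If $\lambda\to\infty$, then $\sum_{x\in S_i\cap S_j}N_x\le(1+o(1))r\lambda$. So
\eqref{eq:pair} follows from Cauchy--Schwarz and $\Lambda\le4/\lambda$.

If $\lambda=O(1)$, then $\sum_{x\in S_i\cap S_j}N_x^2=O(r)$ and, uniformly in
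$k\ge0$,
\begin{equation}\label{eq:profile}
|\{x\in S_i\cap S_j:N_x\ge k+2\}|=r\big(\P(N\ge k)+o(1)\big).
\end{equation}
For $|A|\le\beta r$, two uses of Cauchy--Schwarz give
$|A|^2\le C\sqrt\beta\,r\sum_{x\in A}N_x^{-1}$. This suffices when $\beta$ is a
small constant. For $|A|>\beta r$, we may assume that $A$ consists of the vertices
with the largest $N_x$. By \eqref{eq:profile}, the point
$r^{-1}(|A|,\sum_{x\in A}N_x^{-1})$ is then within $o(1)$ of the polygonal line
with corners
\[
\big(\P(N\ge k),\ \E[(N+2)^{-1}\one\{N\ge k\}]\big),\qquad k\ge0 .
\]
The convex function $(a,b)\mapsto a^2-4b/\Lambda$ is nonpositive at the corners by
\eqref{eq:Lambda}, and hence on the whole line. This proves \eqref{eq:pair}.
\end{proof}

We call a labeling \emph{regular} if it satisfies the conclusions of
Lemma~\ref{lem:reg} and Proposition~\ref{prop:density}.

\section{Information-theoretic lower bounds}\label{sec:lower}

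\subsection{The core and the conditional second moment}

Let $\psi$ be a second labeling. Form a bipartite multigraph $\Gamma$ whose two
sides are copies of $\binom{[n]}2$, with an edge from $\phi(c)$ to $\psi(c)$ for
each cell $c$. If both labelings are regular, $\Gamma$ has maximum degree at most
$C_0$.

A set of cells is \emph{closed} if each of its cells has both a $\phi$-partner and
a $\psi$-partner in the set. The \emph{core} $K$ is the largest closed set, that
is, the $2$-core of $\Gamma$. A collision of both labelings is \emph{shared}.
Shared collisions are the $2$-cycles of $\Gamma$.

\begin{proposition}\label{prop:key}
Fix $\epsilon>0$. There exist an auxiliary variable $\omega$, independent of $X$
given $\phi$, an event $\maE$ determined by $(\phi,\omega,X)$, and functions
$R\in\{0,1,2,\dots\}$ and $Y\ge1$ of $(\phi,\omega,\psi)$, with the following
properties. In \textup{(iii)} and \textup{(iv)}, $\psi$ is uniform and independent
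of $(\phi,\omega)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\maP(\maE)\to1$, and $\phi$ is regular on $\maE$.
\item $\E_\maQ[L_\phi L_\psi\one_\maE]\le n^{(\kappa+2\epsilon)R}\,Y$ for all
$\phi,\omega$ and all regular $\psi$.
\item $\P(R=k\mid\phi,\omega)\le n^{-k+o(k)}$, uniformly in $k\ge1$, $\phi$ and
$\omega$.
\item $\E Y^A=1+o(1)$ for every fixed $A\ge1$.
\end{enumerate}
\end{proposition}

We prove this in the next two subsections, setting $R=0$ and $Y=1$ whenever a
labeling is not regular. By (iii), $\E n^{zR}=1+o(1)$ for each fixed $z\in(0,1)$.
H\"older's inequality and (iv) then give some $a=a(z)>1$ such that
\begin{equation}\label{eq:holder}
\E\big[(n^{zR}Y)^a\big]=1+o(1).
\end{equation}
Let $\hat\psi$ be drawn from the posterior law of $\phi$ given $X$. Its density is
$L_\psi/L$. Its marginal law is uniform, so it is regular whp. By (i) and (ii),
for every set $\mathcal B$ and every $b>0$,
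\begin{equation}\label{eq:post}
\maP\big((\phi,\omega,\hat\psi)\in\mathcal B\big)\le
o(1)+\maP(L<b)+b^{-1}\,\E\big[\one_{\mathcal B}\,n^{(\kappa+2\epsilon)R}Y\big].
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:detect} and~\ref{thm:align} for $\kappa<1$]
Choose $\epsilon$ with $\kappa+2\epsilon<1$, and put
$\tilde L=\E_{\phi,\omega}[L_\phi\one_\maE]\le L$. Then $\E_\maQ\tilde L\to1$ by
(i), and $\E_\maQ\tilde L^2\le1+o(1)$ by (i), (ii) and \eqref{eq:holder}. So
$\tilde L\to1$ in $L^2(\maQ)$, and
\[
\TV(\maP,\maQ)=\E_\maQ(1-L)_+\le\E_\maQ|1-\tilde L|\to0 .
\]

Let $\mathsf{ov}(\phi,\psi)$ be the fraction of pairs of $\phi$-mates that are
also $\psi$-mates. The variables $|S_i\cap S_j|$ are pairwise independent, with
variance at most their mean. So the number of pairs of $\phi$-mates, divided by
its mean, tends to $1$ in $L^2$. Expanding the square in the definition of $\MMSE$
now gives, for any $\kappa$,
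\begin{equation}\label{eq:mmse}
\MMSE=1-\E\,\mathsf{ov}(\phi,\hat\psi)+o(1).
\end{equation}
For independent labelings $\E\,\mathsf{ov}\le1/n$, so
$\mathcal B=\{\mathsf{ov}\ge n^{-1/2}\}$ has probability $o(1)$. Apply
\eqref{eq:post} with $b=1/2$. We have $\maP(L<1/2)\le\maQ(L<1/2)\to0$. The last
term tends to $0$ by \eqref{eq:holder} and H\"older's inequality. Hence
$\MMSE\to1$.
\end{proof}

\subsection{Small correlation: lower bound analysis via random marks}\label{sec:A}

We prove Proposition~\ref{prop:key} in case (A). The first step shows that only
shared collisions matter. Let $\sh(A)$ be the number of shared collisions within a
set $A$ of cells.

\begin{lemma}\label{lem:expand}
For regular $\phi,\psi$ and every set $A$ of cells,
\[
\E_\maQ[L_\phi^AL_\psi^A]\le\exp\big(C\rho^2\sh(A)+C\rho^3|K|\big).
\]
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. By \eqref{eq:LR}, the left side equals
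\[
\E\prod_{c\in A}(1+\xi_{\phi(c)}\xi'_{\psi(c)})
=\sum_{B\subseteq A}\E\prod_{c\in B}\xi_{\phi(c)}\cdot\E\prod_{c\in B}\xi'_{\psi(c)} .
\]
A term vanishes unless $B$ is closed. If $B$ is closed and touches $v(B)$ nodes of
$\Gamma$, the term is at most $(C\rho)^{v(B)}$ in absolute value. Splitting $B$
into components bounds the sum by $\exp\sum_B(C\rho)^{v(B)}$, where $B$ now runs
over nonempty connected closed subsets of $A$. At most $C\sh(A)$ of these have
$v(B)=2$. At most $C^j|K|$ have $v(B)=j\ge3$, since $\Gamma$ has bounded degree.
The claim follows because $\rho\to0$.
\end{proof}

Let $W$ be the number of slots that lie in a shared collision.

\begin{lemma}\label{lem:tails}
There is a nonnegative function $J$ of $(\phi,\psi)$ such that $|K|\le C\Delta J$
for regular $\phi,\psi$, and such that for every fixed $z\ge1$,
\[
\E z^J=1+o(1),\qquad \max_{\phi\text{ regular}}\E[z^W\mid\phi]=1+o(1).
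\]
\end{lemma}

The proof is in Appendix~\ref{app:tails}. The difficulty that remains is that a
slot lies in polynomially many collisions. There are then too many sets of shared
collisions for a union bound. We approximate each such set by the closure of a
few marked collisions.

\emph{Marks and the event.} Let $\omega$ mark each $\phi$-collision independently
with probability $\alpha=\rho^2\log n$. By (R2), whp each slot lies in at most
$\log^5n$ marked collisions. We include this and the regularity of $\phi$ in
$\maE$, and set $R=0$ and $Y=1$ if it fails.

An \emph{orientation} of a collision is one of the two bijections between its
cells. A \emph{gluing} $F$ is a set of oriented marked collisions, connected
through common slots, whose identifications generate a partition. Write $\rk(F)$
and $\cl(F)$ for the rank and closure of that partition. Call $F$ \emph{large} if
$\rk(F)\ge D$ and $|F|\le2\rk(F)$. The number of large gluings of rank $k$ is at
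most
\begin{equation}\label{eq:gluings}
n^2(C\log^5n)^{2k}=n^{o(k)} .
\end{equation}
The last requirement of $\maE$ is that every large gluing satisfies
\begin{equation}\label{eq:eventA}
\sum_{\text{simple collisions in }\cl(F)}\log\ell\le(\kappa+2\epsilon)\rk(F)\log n .
\end{equation}
By Proposition~\ref{prop:density}, \eqref{eq:bern} and \eqref{eq:gluings}, this
fails with probability at most $\sum_{k\ge D}n^{-ck+o(k)}=o(1)$. This proves (i).

\emph{The function $R$.} Go through the shared collisions in a fixed order, each
oriented by $\psi$, and maintain a set of accepted ones. Skip a collision if it
lies in $\cl(F)$ for a component $F$ of the accepted set. Otherwise \emph{test}
it, and accept it if it is marked.

Each acceptance either raises the total rank or joins two components. Creating a
component raises the rank. So each final component $F$ has $|F|\le2\rk(F)$, and at
most $2W$ collisions are accepted. Let $R$ be the total rank of the large final
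components. If $R=k$, then $\psi$ is constant on the blocks of a family of
slot-disjoint large gluings of total rank $k$. There are $2^kn^{o(k)}$ such
families by \eqref{eq:gluings}, so \eqref{eq:rank} gives (iii).

Let $\tau$ be the number of tests. Each test looks at a fresh mark, so $\tau$ is
dominated by a sum of $2W+1$ independent geometric variables with parameter
$\alpha$. Also $\tau=0$ when $W=0$. Therefore
\begin{equation}\label{eq:kkt}
\E\big[e^{\alpha\tau/2}\mid\phi,\psi\big]\le27^W .
\end{equation}

\emph{The function $Y$.} Let $\mathcal S$ be the set of simple collisions in the
closures of the large final components. Let $A$ contain all cells outside these
collisions. Then $L_\phi=L_\phi^A\prod_{\mathcal S}\ell$, and \eqref{eq:eventA}
gives
\[
\E_\maQ[L_\phi L_\psi\one_\maE]\le n^{(\kappa+2\epsilon)R}\,\E_\maQ[L_\phi^AL_\psi]
=n^{(\kappa+2\epsilon)R}\,\E_\maQ[L_\phi^AL_\psi^A].
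\]
A shared collision outside $\mathcal S$ was tested, or is not simple, or lies in
the closure of a component with fewer than $2D$ slots. Hence
\[
\sh(A)\le\tau+\big(C_0+\Delta n^{-\eta/4}+(2D)^3\big)W .
\]
The coefficient of $W$ is $o(\rho^{-2})$, and $\rho^3\Delta\to0$. By
Lemmas~\ref{lem:expand} and~\ref{lem:tails}, (ii) holds with
$Y=\exp(C\rho^2\tau+W+J)$. Since $\rho^2=o(\alpha)$, property (iv) follows from
\eqref{eq:kkt}, Lemma~\ref{lem:tails} and Cauchy--Schwarz. \qed

\subsection{Large correlation: lower bound analysis via dense cores}

We now prove Proposition~\ref{prop:key} in case (B), with trivial $\omega$. Long
cycles of $\Gamma$ can no longer be neglected. On the other hand,
$\Delta=n^{o(1)}$. Call two slots \emph{linked} if they lie in a common
$\phi$-collision. For regular $\phi$ the link graph has maximum degree at most
$3\Delta$. So the number of $k$-sets of slots that induce $j$ components in it is
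at most
\begin{equation}\label{eq:sets}
\frac{M^j}{j!}\,n^{o(k)} .
\end{equation}

For a set $V$ of slots, let $K(V)$ be the largest closed set of cells inside $V$.
Let $V_0$ be the set of slots that lie in a cell of $K$. Start from $V=V_0$, and
repeatedly delete a slot that lies in fewer than $D$ cells of $K(V)$. Call the
final set $V_1$, and put $K_1=K(V_1)$. The pair $(V_1,\psi|_{V_1})$ is the
\emph{certificate} of $\psi$. Together with $\phi$, it determines $K_1$.

\begin{lemma}\label{lem:cert}
For regular $\phi$, the regular labelings $\psi$ have at most $n^{o(k)}$ distinct
certificates with $|V_1|=k$.
\end{lemma}

\begin{proof}
Each slot of $V_1$ is linked to at least $D$ others in $V_1$. So $V_1$ has at most
$k/D$ components, and \eqref{eq:sets} leaves $n^{o(k)}$ choices for it.

Fix $\psi$ and $v\in V_1$. The slot $v$ lies in at least $D$ cells $\{v,u\}$ of
$K_1$, each with a $\psi$-partner $\{v',u'\}$ in $K_1$. By (R3) for $\psi$, one
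sample supplies partners for at most $C_0$ of these cells. We can therefore choose
at least $D/C_0$ of them with partners in distinct samples. The corresponding
triples $\{u,v',u'\}$ are disjoint.

Make each slot of $V_1$ a \emph{seed} independently with probability $D^{-1/4}$.
The number of triples of $v$ that consist of seeds is binomial, with mean at least
$D^{1/4}/C_0\to\infty$. So it is below $t$ with probability $o(1)$. Add to the
seeds every $v$ for which this happens. For some outcome there are $o(k)$ seeds in
all.

The seeds and their labels can be specified in $2^kn^{o(k)}$ ways. For each other
slot $v$, specify the slots $u_1,\dots,u_t$ of $t$ seeded triples, in at most
$(3\Delta)^t$ ways. The seed labels alone then show that $x=\psi(v)$ has the pairs
$x\psi(u_1),\dots,x\psi(u_t)$ in $t$ distinct samples. The seed labels extend to a
regular labeling, so by (R3) at most $t$ vertices $x$ have this property. There
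are thus $n^{o(1)}$ choices for each remaining label.
\end{proof}

\begin{lemma}\label{lem:core}
For regular $\phi$ and all $k\ge1$, we have
$\P(\psi\text{ is regular and }|V_0|=k\mid\phi)\le n^{-ck}$.
\end{lemma}

The proof is in Appendix~\ref{app:core}. Put $R=|V_1|$ and $Y=C^{D|V_0|}$. A given
certificate of size $k$ occurs with probability at most $(2/n)^k$, so
Lemma~\ref{lem:cert} gives (iii). Since $C^D=n^{o(1)}$, Lemma~\ref{lem:core} gives
(iv).

Let $\maE$ be the event that $\phi$ is regular and that
\begin{equation}\label{eq:eventB}
L_\phi^{K_1}\le n^{(\kappa+2\epsilon)|V_1|}
\end{equation}
for the certificate of every regular $\psi$. Fix a certificate of size $k\ge1$.
The ratio $L_\phi^{K_1}$ is a product over parent pairs. By (R1) and (R2), pairs
with at least three cells in $K_1$ contribute at most $e^{O(k)}$. The remaining
pairs form a set of collisions to which Proposition~\ref{prop:density} and
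\eqref{eq:bern} apply. So \eqref{eq:eventB} fails with probability at most
$n^{-ck}$. A union bound using Lemma~\ref{lem:cert} proves (i).

For (ii), let $f$ be the indicator of \eqref{eq:eventB} for the given $\psi$. It
depends only on the bits in $K_1$. For $A\supseteq K_1$, put
$Z(A)=\E_\maQ[L_\phi^AL_\psi^Af]$. Integrating out one bit $X_c$ with
$c\in A\setminus K_1$ produces the factor $1+\xi_{\phi(c)}\xi'_{\psi(c)}\le C$. All
other factors are nonnegative, so $Z(A)\le CZ(A\setminus\{c\})$. If $c$ lacks a
$\phi$-partner or a $\psi$-partner in $A$, that factor averages to $1$, and
$Z(A)=Z(A\setminus\{c\})$.

We can thus pass from all cells to $K$ at no cost. Each deletion of a slot then
costs at most $C^D$. Finally $Z(K_1)\le n^{(\kappa+2\epsilon)R}$, because
$\E_\maQ L_\psi^{K_1}=1$. This proves (ii). \qed

\section{Information-theoretic upper bounds}

\subsection{Detection via a log-likelihood statistic}\label{sec:test}

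For a partition $\Sigma$, let $\mathcal T(\Sigma)$ be the sum of $\log\ell$ over
the pairs of cells that $\Sigma$ identifies with each other and with no third
cell. These pairs are disjoint, so $\E_\maQ e^{\mathcal T(\Sigma)}=1$. For any
family $\mathfrak S$ of partitions and any $y$, it follows that
\begin{equation}\label{eq:null}
\maQ\Big(\max_{\Sigma\in\mathfrak S}\mathcal T(\Sigma)\ge y\Big)\le|\mathfrak S|e^{-y}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:detect} for $\kappa>1$]
We find a number $t_0\to\infty$ and a family with
$|\mathfrak S|\le n^{(1+o(1))t_0}$ that has the following property. Whp it
contains a partition $\Sigma^*$, determined by $\phi$, such that
$\mathcal T(\Sigma^*)$ is a sum over $(\kappa+o(1))t_0\log n/I$ simple
$\phi$-collisions. Given $\phi$, this sum has mean $(\kappa+o(1))t_0\log n$ and
variance $O(t_0\log n)$. By Chebyshev's inequality and \eqref{eq:null}, the test
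with $y=\frac{1+\kappa}2t_0\log n$ then has vanishing errors.

The expected number of collisions is of order $m^2r^2$, and the expected number of
non-simple ones is $O(\mu m^2r^2)$. The latter can therefore be ignored below.

If $\lambda\to\infty$, let $\mathfrak S$ consist of the partitions induced by
labelings. Take $t_0=M$, and let $\Sigma^*$ be induced by $\phi$. The number of
collisions is $\sum_{i<j}\binom{|S_i\cap S_j|}2$. Its mean is $(1+o(1))Md/4$. Its
terms are pairwise independent, so its variance is $O(m^2(r^2+r^3))$, which is
$o(m^4r^4)$. Now use \eqref{eq:scales}.

If $\lambda=O(1)$, then \eqref{eq:scales} puts us in case (A) with $r\ge n^\eta$.
Let $k$ attain the minimum in \eqref{eq:Lambda}. Cauchy--Schwarz and $\Lambda\le2$
give $\E[(N+2)\one\{N\ge k\}]\ge2$, so $\P(N\ge k)\ge c$. Let $\Sigma^*$ join the
slots labeled $x$ whenever $N_x\ge k+2$, and leave all other slots as singletons.
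Then \eqref{eq:charge} is an equality. By \eqref{eq:profile}, whp
\[
\rk(\Sigma^*)\sim t_0:=2\binom m2r\,\E\big[(N+2)^{-1}\one\{N\ge k\}\big],\qquad
|\cl(\Sigma^*)|\sim\binom m2\frac{r^2\,\P(N\ge k)^2}2=\frac{rt_0}\Lambda .
\]
Let $\mathfrak S$ contain all partitions of rank at most $t_1$, for a suitable
$t_1=(1+o(1))t_0$. Each is generated by at most $t_1$ pairs of slots. Since
$t_1\asymp M^2/n$, we have $|\mathfrak S|\le(eM^2/t_1)^{t_1}\le(Cn)^{t_1}$.
\end{proof}

\subsection{Matching via posterior sampling}

We need the following expansion properties, proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
Let $\lambda/\log n\to\infty$ and fix $\beta\in(0,1)$. Whp the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $N_x=(1+o(1))\lambda$ for all $x$.
\item For $k\le\lambda_+$, any $k$ samples and any $k$ vertices have at most $Ck$
incidences.
\item For every $x$ and all disjoint $A,B\subseteq T_x$ of size at least
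$\beta\lambda$, at least $c\beta^2\lambda d$ other vertices lie both in a sample
of $A$ and in a sample of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:align} for $\kappa>1$]
By \eqref{eq:mmse}, it suffices to show that $\mathsf{ov}(\phi,\hat\psi)\to1$ in
probability. Put $\nu=Md/4$, so that $\rho^2\nu\asymp M\log n$. Whp $\phi$ and
$\hat\psi$ each have $(1+o(1))\nu$ collisions, and almost all of them are simple.

\emph{Step 1: a short list.} We have $L\ge n^{-M}L_\phi$. By
Section~\ref{sec:test}, the simple collisions contribute $n^{(\kappa+o(1))M}$ to
$L_\phi$ whp. The remaining factor is a likelihood ratio, so it is below $1/n$
with $\maP$-probability at most $1/n$. Hence whp $L\ge n^{(\kappa-1-o(1))M}$.

Fix $\delta\in(0,1)$ and let $\mathcal B=\{R\le(1-\delta)M\}$. By
\eqref{eq:holder} with $z=1-\epsilon$,
\[
\E\big[\one_{\mathcal B}\,n^{(\kappa+2\epsilon)R}Y\big]
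\le2n^{(\kappa-1+3\epsilon)(1-\delta)M}.
\]
For small $\epsilon$, \eqref{eq:post} shows that whp $\hat\psi$ belongs to
$\mathcal L=\{\psi:R>(1-\delta)M\}$. This list depends only on $(\phi,\omega)$.
Its members are regular, and $|\mathcal L|\le n^{2\delta M}$ by
Proposition~\ref{prop:key}(iii).

\emph{Step 2: most collisions are shared.} Let $\mathcal U(\psi)$ be the sum of
$\bar X_c\bar X_{c'}$ over the simple $\psi$-collisions, and let $\sh(\psi)$ be the
total number of shared collisions. Fix a regular $\phi$ and some $\psi$ with at
most $2\nu$ collisions. The mean of $\mathcal U(\psi)$ is at most $\rho\sh(\psi)$.
Each term involves at most two parent pairs, and each parent pair is involved in
at most $C_0$ terms. So the terms split into at most $2C_0$ families of
independent variables. Each term is bounded by $1/p=O(1/\rho)$ and has second
moment $O(1)$. For fixed $\beta\in(0,1)$, Bernstein's inequality gives
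\[
\maP\big(\mathcal U(\psi)>\rho\sh(\psi)+\beta\rho\nu\ \big|\ \phi\big)
\le Cn^{-c\beta^2M},
\]
where $c$ does not depend on $\epsilon$. Take $\delta<c\beta^2/3$, and apply a
union bound over $\mathcal L$. The pairs $(\hat\psi,X)$ and $(\phi,X)$ have the
same law, so whp $\mathcal U(\hat\psi)=(1+o(1))\rho\nu$. As $\beta$ is arbitrary,
whp $\sh(\hat\psi)=(1-o(1))\nu$.

\emph{Step 3: few shared collisions are crossed.} Here crossed refers to the
partition induced by $\hat\psi$. A crossed collision has cells $\{u,v\}$ and
$\{u',v'\}$ with $\phi(v)=\phi(v')$ and $\hat\psi(u)=\hat\psi(v')$. Consider the
$\hat\psi$-class of $u$, which has at most $\lambda_+$ slots. The slot $v$ is an
incidence between a sample of this class and a $\phi$-label of this class. The
class and the incidence determine $\{u,v\}$, and that cell lies in at most $C_0$
collisions. By Lemma~\ref{lem:exp}(b), there are $O(M)=o(\nu)$ crossed collisions.

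\emph{Step 4: gluing.} Fix $\beta\in(0,1/2)$. Call $x$ \emph{split} if no
$\hat\psi$-label is carried by more than a $1-\beta$ fraction of its slots. The
slots of a split vertex can be divided into two groups with no $\hat\psi$-label in
common, each of size at least $\beta\lambda/3$. By Lemma~\ref{lem:exp}(c), at least
$c\beta^2\lambda d$ collisions of $\phi$ run between the groups. None of them is
both shared and straight, and each is counted for at most two vertices $x$. Since
$\nu=n\lambda d/4$, Steps 2 and 3 show that only $o(n)$ vertices are split. With
Lemma~\ref{lem:exp}(a), this gives
$\mathsf{ov}(\phi,\hat\psi)\ge(1-\beta)^2-o(1)$ whp.
\end{proof}

\section{Discussion}\label{sec:disc}

\emph{The origin of the constant.} Inequality \eqref{eq:charge} explains
\eqref{eq:Lambda}. Identifying the $N_x$ copies of a vertex costs $(N_x-1)\log n$
nats, and this cost is shared among $\binom{N_x}2$ pairs of samples. Each pair of
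samples then faces a two-graph problem in which vertex $x$ has the reduced price
$2\log n/N_x$. There is no discount until typical common vertices lie in a third
sample, which is why extra samples do not help before $m\asymp n/s$.

\emph{Computation.} Our test is an exhaustive search. The next proposition gives
evidence, in the low-degree framework~\cite{Hop18}, that efficient tests need
polynomially more samples. In the setting of Corollary~\ref{cor} it applies up to
$m=n^{2-2\sigma-\Omega(1)}$, whereas $m_*=n^{2-3\sigma+o(1)}$. The proof is in
Appendix~\ref{app:low}.

\begin{proposition}\label{prop:low}
Assume only that $\gamma=O(1)$ and $\mu\le n^{-\eta}$. If $g=o(\log^2n)$, the
projection of $L$ onto polynomials of degree at most $g$ has $L^2(\maQ)$-norm
$1+o(1)$.
\end{proposition}

\emph{Remaining regimes.} Suppose that $\rho$ is constant, $r\asymp\log n$ and $m$
is polynomial. The largest overlap between two samples then exceeds $r$ by a
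constant factor, so we do not expect \eqref{eq:Lambda} to give the threshold
there. For polynomially large $\gamma$, the two-graph constant is a
densest-subgraph function~\cite{DD23,HY26}. With many samples we expect its role
to pass to the densest subhypergraph of a random $4$-uniform hypergraph, but we
have not proved this.

\appendix

\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:density}(B)}\label{app:B}

Work in the bipartite graph of samples and vertices with independent edges of
probability $q_+$. Slots are its edges, and collisions are its $4$-cycles. The
claim passes to subgraphs, so \eqref{eq:couple} transfers it to $\phi$.

Let $\mathcal A$ be the event that all degrees are $(1+o(1))s$ on one side and
$(1+o(1))\lambda$ on the other, and that all codegrees are at most $C_0$. It holds
whp. For fixed $\beta>0$, call an edge \emph{heavy} if it lies in more than
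$(1+\beta)d$ four-cycles. We claim that for some constant $h$, whp no edge shares
$4$-cycles with $h$ distinct heavy edges.

The $4$-cycles through an edge $(i,x)$ correspond to the edges in its
\emph{rectangle} $(T_x\setminus\{i\})\times(S_i\setminus\{x\})$. Fix a union $F$ of
$h$ four-cycles through a common edge, and fix $h$ distinct edges of $F$.
Condition on $F$ being present, and reveal all edges at the vertices of $F$. This
determines the $h$ rectangles.

Remove from each rectangle the revealed entries and the entries that lie in
another of the $h$ rectangles. On $\mathcal A$ the removed entries lie in $O_h(1)$
rows and columns, and each row or column of a rectangle holds at most $C_0$ edges.
The trimmed rectangles are disjoint. If the revealed degrees satisfy $\mathcal A$,
their edge counts are independent binomials with means at most $(1+o(1))d$. So the
conditional probability that $\mathcal A$ holds and all $h$ edges are heavy is at
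most $e^{-chd}\le n^{-c'h}$, where $c'$ does not depend on $h$.

The number of $4$-cycles through a given edge has $h$-th moment
$O_h(d^h)=n^{o(1)}$. So the expected number of choices of $F$ and of the $h$ edges
is at most $n^{2+o(1)}$. Taking $h>3/c'$ proves the claim.

Now let $V$ be any set of edges. At most $(1+\beta)d|V|/4$ of the $4$-cycles in $V$
have no heavy edge. Charge every other $4$-cycle to one of its edges that differs
from a chosen heavy one. Two edges lie in at most $C_0$ common $4$-cycles, so each
edge is charged at most $hC_0=o(d)$ times. For small $\beta$, \eqref{eq:scales}
finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

The squared norm is $\sum_{|B|\le g}(\E_\maP\prod_{c\in B}\bar X_c)^2$. Write each
square using two independent labelings. The term for $B$ is then at most
$C^{|B|}\,\P(B\text{ is closed})$.

Suppose that $B$ is nonempty and has $k\le2g$ slots. They lie in at most $k/2$
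samples, so there are at most $k^km^{k/2}s^k$ choices for them. Given the slots,
\[
\sum_BC^{|B|}\le\sum_{j\le g}\binom{k^2}jC^j\le e^{O(k\sqrt g)}=n^{o(k)} .
\]
If $B$ is closed, each of its slots has a $\phi$-mate and a $\psi$-mate among
these slots. By \eqref{eq:rank}, this has probability at most $k^{2k}(2/n)^k$. The
squared norm is therefore at most $1+\sum_{k\ge2}\mu^{k/2}n^{o(k)}=1+o(1)$. \qed

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

All the properties survive deleting slots. So we may use independent incidences
of probability $q=q_+$. The first two bounds in (R1) are Chernoff bounds. Also
$\P(|T_x\cap T_y|\ge k)\le(2\mu)^k$ and $\P(|S_i\cap S_j|\ge k)\le(2r)^k$. Union
bounds give the third bound in (R1) and the first in (R3). The bound on the total
number of collisions is Markov's inequality.

Condition on $T_x\ni i$, with $N_x\le\lambda_+$. The slot $(i,x)$ lies in
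\[
\sum_{y\ne x}\one\{y\in S_i\}\,\big|T_y\cap T_x\setminus\{i\}\big|
\]
collisions. The terms are independent, and by (R1) they may be truncated at a
constant. The mean is at most $(1+o(1))rN_x=O(\Delta/\log n)$, so a Chernoff bound
gives the bound $\Delta$. If $\lambda,d\ge n^\eta$, then whp $N_x\le(1+o(1))\lambda$
for all $x$, and the same argument gives the bound $(1+o(1))d$.

The number of $y$ whose term is at least $2$ is binomial. Its mean is at most
$nq(\lambda_+q)^2\le\Delta n^{-\eta/2+o(1)}$. So it exceeds $k=C+\Delta n^{-\eta/3}$
with probability at most $n^{-\eta k/7}$. For large $C$ a union bound completes
(R2).

For the last claim, condition on $T_{y_1},\dots,T_{y_t}$, each of size at most
$\lambda_+$. Every other $x$ has the stated property independently, with
probability at most $(\lambda_+q)^t\le(3\mu)^t\le n^{-2}$. So $t+1$ such vertices
exist with probability at most $n^{-t-1}$. A union bound over the $n^t$ tuples
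finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tails}}\label{app:tails}

\emph{The variable $J$.} Let $h$ be a large constant. A \emph{witness} is a cycle
of $\Gamma$ with at most $h$ edges, or a path with $h$ edges. Let $J$ be the
largest number of slot-disjoint witnesses, and let $U$ be the set of slots in such
a family. Then $|U|\le2hJ$, and every witness has a slot in $U$.

A non-backtracking walk of length $h$ in $K$ contains a witness. So each cell of
$K$ is within distance $h$ in $\Gamma$ of a cell of $K$ that meets $U$. For regular
labelings there are at most $\Delta|U|$ such cells, and $\Gamma$ has bounded
degree. Hence $|K|\le C\Delta J$.

A \emph{pattern} lists the cells of a possible witness in order. For consecutive
cells, it records which labeling identifies them and with which orientation. It
thus imposes one partition on $\phi$ and one on $\psi$. Give it weight $(2/n)^a$,
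where $a$ is the sum of the two ranks. Ranks add over slot-disjoint patterns. So
\eqref{eq:rank} gives $\E z^J\le e^{zw}$, where $w$ is the total weight of all
patterns.

A cycle with $k$ slots meets at most $k/2$ samples, and both of its ranks are at
least $k/2$. Such patterns have total weight $O(m^{k/2}s^kn^{-k})=O(\mu^{k/2})$.

For a path, the first cell has at most $ms^2=\mu n^2$ choices. Each later new slot
raises a rank by one. So a later cell contributes a factor $O(ms^2/n^2)=O(\mu)$ if
it has two new slots, $O(s/n)=O(\sqrt\mu)$ if it has one, and $O(1)$ otherwise.
Paths with $k$ slots thus have total weight $O(n^2\mu^{k/2})$, where
$k\ge\sqrt{2h}$. For large $h$ we get $w=o(1)$.

\emph{The variable $W$.} Fix a regular $\phi$. The slots of each connected
component of shared collisions can be covered by a sequence of shared collisions
in which each term after the first meets an earlier one and has a new slot. By
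(R2), at most $\mu^2n^2\log n\,(4e\Delta)^{j-1}$ sets of $j$ collisions of $\phi$
can be ordered in this way. Each has at most $4j$ slots and $2^j$ orientations,
and each orientation forces rank at least $j+1$. Summing over slot-disjoint
families gives
\[
\E[z^W\mid\phi]\le\exp\Big(\sum_{j\ge1}\mu^2n^2\log n\,(4e\Delta)^{j-1}\,2^j\,
(2/n)^{j+1}z^{4j}\Big)=1+o(1),
\]
because $\Delta=o(n)$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

Fix a $k$-set $V$ with $j$ components in the link graph. Let $\pi(V)$ be the
probability that $\psi$ is regular and $V_0=V$. Call a cell inside $V$
\emph{active} if it lies in a $\phi$-collision. There are at most $k\Delta$ active
cells, and each lies within one component. If $V_0=V$, all cells of $K$ are
active. We bound $\pi(V)$ in two ways.

\emph{First bound.} If $V_0=V$, each component contains a $\phi$-collision with
both cells in $K$. Choose one per component, in at most $(2\Delta)^k$ ways. Call
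these $2j$ slot-disjoint cells \emph{roots}. Each root has an active
$\psi$-partner in another sample. That partner meets at most one root, because the
two roots of a component lie in different samples.

Draw an arc from each root to the root that its partner meets, if there is one.
This digraph has no loops and has out-degrees at most one. Deleting one root from
each directed cycle leaves at least $j$ roots with no cycle among them. Choose $j$
such roots and their partners, in at most $4^j(k\Delta)^j$ ways.

Reveal $\psi$ on all other slots first. Then reveal it on these roots, in an order
in which each partner is already labeled. Each root receives the label of its
partner with conditional probability at most $8/n^2$. Hence
\begin{equation}\label{eq:first}
\pi(V)\le n^{o(k)}(k/n^2)^j .
\end{equation}

\emph{Second bound.} If $V_0=V$, each $v\in V$ lies in an active cell $\{v,u\}$
with a $\psi$-partner $\{v',u'\}$. A uniformly random subset of $V$ contains $v$
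and avoids $u,v',u'$ with probability $1/16$. So there is $U\subseteq V$ with
$|U|\ge k/16$ such that $u,v',u'\notin U$ for all $v\in U$.

Fix $U$, in at most $2^k$ ways, and reveal $\psi$ outside $U$. For $v\in U$, the
label $\psi(v)$ must already appear in a sample together with $\psi(u)$, for some
revealed $u$ linked to $v$. If the revealed labels satisfy (R1), this leaves at
most $3\Delta\lambda_+s\le n^{1-\eta+o(1)}$ values. Hence
\begin{equation}\label{eq:second}
\pi(V)\le n^{-\eta k/16+o(k)} .
\end{equation}

Take the geometric mean of \eqref{eq:first} and \eqref{eq:second} with weights
$1-\eta/2$ and $\eta/2$, and sum over $V$ using \eqref{eq:sets}. Since
$M\le n^{2-\eta}$,
\[
\sum_{|V|=k}\pi(V)\le n^{-\eta^2k/32+o(k)}\sum_{j\ge1}\frac{(Mk\,n^{-2+\eta})^j}{j!}
\le e^k\,n^{-\eta^2k/32+o(k)} .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

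Part (a) is a Chernoff bound. For (b), use the upper model in \eqref{eq:couple}.
For a given $k$, the failure probability is at most
\[
(mn)^k\binom{k^2}{Ck}q_+^{Ck}\le\big(n^3(e\lambda_+q_+)^C\big)^k .
\]
Since $\lambda_+q_+\le3\mu$, these bounds sum to $o(1)$ for large $C$.

For (c), condition on $T_x$ in the upper model, where whp it has size at most
$\lambda_+$. Fix disjoint subsets $A,B$ of size $\lceil\beta\lambda\rceil$. The
number of $y\ne x$ that meet both $A$ and $B$ in the lower model is binomial, with
mean of order $n(\beta\lambda s/n)^2=\beta^2\lambda d$. It falls below half its
mean with probability at most $e^{-c\beta^2\lambda d}$. As $d\gtrsim\log n$, we can
take a union bound over the at most $n3^{\lambda_+}$ choices of $(x,A,B)$. \qed

\end{document}
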